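\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On the computational universality of a single elastic block\\ with arbitrarily small Coulomb friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} The paper deals with the generalized equation describing a homogeneous isotropic elastic cuboid, discretized by trilinear elements on a uniform mesh, which rests with Coulomb friction on a rigid plane. For every fixed friction coefficient in an explicit interval $(0,\F_0)$, this body is shown to simulate arbitrary networks of threshold gates, with the network encoded in the load alone. Consequently, computing an approximate equilibrium is PPAD-complete, however small the friction is. Unless all of PPAD is solvable in polynomial time, neither a globalized semismooth$^*$ Newton method nor any other solver has a cost polynomial in the number of nodes for all loads.

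{\bf Keywords.} Signorini problem with Coulomb friction, generalized equation, finite elements, PPAD, homogenization.

{\bf AMS Subject classification.} 74M10, 74M15, 65K15, 68Q17, 90C33.

\section{Introduction}

Gfrerer, Mandlmayr, Outrata and Valdman \cite{GMOV} have written the discretized static contact problem with Coulomb friction as the {\em generalized equation} (GE)
\begin{equation}\label{GE}
0\in Au-l+Q(u),
\end{equation}
in which $A$ is the stiffness matrix, $l$ is the load and $Q$ collects the nodal contact laws. They solve it by a locally superlinearly convergent Newton method with a heuristic line search. For an aluminium cuboid with friction coefficient $\F=0.23$, the number of Newton steps stays between 13 and 19 while the number of unknowns grows from $1\,764$ to $1\,622\,400$. One would like to know whether such behavior can be guaranteed for all loads, by this method or another, at least when $\F$ is small.

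For Tresca friction the problem is convex and scalable solvers are available \cite{Dos}. For Coulomb friction, the continuous problem is solvable if $\F$ is small \cite{NJH,EJK}, and for all $\F$ in plane isotropic elasticity \cite{BI}. The discrete problem is always solvable. Uniqueness and convergence of successive approximations, however, are obtained in \cite{Has} only for $\F$ below a bound that tends to zero with the mesh size. See \cite{Ren} for a uniqueness criterion depending on the solution, \cite{HHIS} for multiple discrete solutions, and \cite{PH} for the growth of Newton iteration counts without friction. The closest hardness result known to us is due to Baraff \cite{Bar}. It concerns NP-hardness for assemblies of rigid bodies, where the instance is built into the geometry. Such a result leaves open the case of one given elastic body with small friction.

We show that in this case the answer is negative. The shape, the material and the friction coefficient are fixed, the mesh is uniform, and only the mesh size and the load vary.

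\begin{quote}\em
Let the Poisson ratio $\nu\in[0,\frac12)$ and the friction coefficient $0<\F<\frac{5(1-2\nu)}{11-14\nu}$ be rational. Then every network of threshold gates can be converted in polynomial time into a load on the cuboid whose equilibria display fixed points of the network. In particular, solving \eqref{GE} with a residual polynomially small in the mesh size is PPAD-complete.
\end{quote}

The precise statements are Theorems \ref{ThSim} and \ref{ThPPAD}. The parameters $\nu=0.334$, $\F=0.23$ of \cite{GMOV} are admissible. Thus this one family of matrices already carries the full difficulty of Brouwer's fixed point theorem.

The starting point is one of the subspaces in the derivative of $Q$ computed in \cite[Appendix]{GMOV}. A heavily loaded node on the verge of sliding can move in one direction only, but it also reacts to the normal force. Rows of such nodes with alternating directions generate an effective stiffness of either sign, and also a drift. From these we build a switch which responds to a uniform field, while the field it emits can be prescribed. This overcomes two obstacles: elastic interactions are reciprocal, and they have long range. The effective stiffness is akin to the ``strange term'' of Cioranescu and Murat \cite{CM}. Shaping a field by multipoles is a Runge-type argument, familiar from active cloaking \cite{GMO}.

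The paper is organized as follows. Section 2 fixes the model and recalls the facts needed about PPAD. Section 3 studies the stiffness operator of the contact face. Nodes with a prescribed slip direction are introduced in Section 4 and homogenized in Section 5. The switch is constructed in Section 6, and the main results are proved in Section 7. The Appendix contains the estimates that determine the admissible range of $\F$.

We use the following notation. The coordinate vectors are $e_1,e_2,e_3$, we identify $\R^2$ with $\R^2\times\{0\}$, and $y_{12}:=(y_1,y_2)$ for $y\in\R^3$. The symbols $\norm{\cdot}$ and $\skalp{\cdot,\cdot}$ refer to $\ell^2$ or $L^2$. The Lipschitz norm of a field is its maximum norm plus its Lipschitz constant. For a vector measure $v$, $|v|$ is its total variation and $\norm v_*$ is the norm dual to the Lipschitz norm. The letters $c,C$ denote positive constants, which may always depend on $\nu$ and $\F$.

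\section{Preliminaries}

We divide the cuboid $(0,2)\times(0,1)\times(0,1)$ into cubes of side $1/N$, $N$ even, and rescale so that the cubes have side $1$ and the shear modulus is $1$. This only multiplies $A$ by a scalar. The face $x_1=0$ is clamped, and the remaining nodes of the face $x_3=0$ are the contact nodes. The matrix $A=A_N$ represents the energy
\[
a(U,U)=\int 2|\varepsilon(U)|^2+(\kappa-1)(\dv U)^2,\qquad \kappa:=\frac1{1-2\nu},
\]
on continuous piecewise trilinear fields. By Korn's inequality,
\begin{equation}\label{spec}
cN^{-2}I\preceq A\preceq\gamma I
\end{equation}
with a rational $\gamma$ independent of $N$. GE \eqref{GE} means that the reaction $r:=Au-l$ vanishes off the contact nodes and that each contact node $i$ satisfies
\begin{equation}\label{law}
0\le u^i_3\perp r^i_3\ge0,\qquad r^i_{12}\in-\F r^i_3\,\partial|\cdot|(u^i_{12}).
\end{equation}
Throughout, $\nu$ and $\F$ are fixed rational numbers with
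\begin{equation}\label{range}
0\le\nu<\tfrac12,\qquad 0<\F<\F_0:=\frac5{7+4\kappa}=\frac{5(1-2\nu)}{11-14\nu}.
\end{equation}

By \cite[Section 6]{GMOV}, the resolvent $(I+Q)^{-1}$ is single-valued and Lipschitz continuous. At a contact node it replaces $y_3$ by $\max\{y_3,0\}$ and shortens $y_{12}$ by $\F\max\{-y_3,0\}$, stopping at zero. At the other nodes it is the identity. Since the values of $Q$ are cones, the approximation step of \cite{GMOV} is the mapping
\[
T(u):=(I+Q)^{-1}\big(u-\gamma^{-1}(Au-l)\big).
\]
Its fixed points are the solutions of \eqref{GE}.

\begin{definition}
A vector $u$ is an {\em $\epsilon$-solution} of \eqref{GE} if $\norm{u-T(u)}\le\epsilon$. The problem {\sc Block}$(\nu,\F)$ asks for an $\epsilon$-solution, given $N$, a rational vector $l$ and a rational $\epsilon>0$.
\end{definition}

\begin{lemma}\label{LemT}
$T$ maps every ball around $0$ of radius at least $CN^2\norm l$ into itself. If $u$ is an $\epsilon$-solution, then $T(u)$ solves \eqref{GE} exactly for a load $l'$ with $\norm{l'-l}\le\gamma\epsilon$.
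\end{lemma}
\begin{proof}
The resolvent does not increase norms, so $\norm{T(u)}\le(1-cN^{-2})\norm u+\norm l/\gamma$. For the second claim take $l':=l+(\gamma I-A)(u-T(u))$.
\end{proof}

The class PPAD was introduced in \cite{Pap}. It contains the problem of finding an approximate fixed point, in the sense of a small residual, of a Lipschitz self-mapping of a cube that can be evaluated to any accuracy in polynomial time; cf.\ \cite[Proposition 2.2]{EY}. Hardness will be derived from the following result.

\begin{theorem}[{\cite[Theorem 2.1]{DFHM}}]\label{ThPure}
The following problem, {\sc Pure-Circuit}, is PPAD-complete. Given finitely many variables, each the output of exactly one gate, assign to them values in $\{0,1,\bot\}$ subject to these rules.
\begin{enumerate}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
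\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{enumerate}
\end{theorem}

\section{On the condensed stiffness operator}

For a finitely supported $v:\Z^2\to\R^3$, let $\skalp{Sv,v}$ be the least energy of a piecewise trilinear field on the half-space $x_3>0$ with nodal boundary values $v$. This defines a symmetric convolution operator $S$, with kernel $S(z)$ and symbol $\hat S(\theta)$, $\theta\in[-\pi,\pi]^2$. To obtain the symbol, let $E_\theta$ be the bilinear interpolant of $z\mapsto e^{i\theta\cdot z}$. One minimizes the energy in the column $(0,1)^2\times(0,\infty)$ over the fields $E_\theta(x_{12})Y(x_3)$, with $Y$ piecewise linear and $Y(0)$ given.

Put $b:=\kappa/(2+\kappa)\in[\frac13,1)$ and
\[
M(\xi):=|\xi|I_2+b\frac{\xi\xi^T}{|\xi|},\qquad
S^0(\xi):=\begin{pmatrix}M(\xi)&-i(1-b)\xi\\ i(1-b)\xi^T&(1+b)|\xi|\end{pmatrix}.
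\]
The Fourier multiplier with symbol $M(\xi)$ is also denoted by $M$. Away from the origin its kernel is $-K$, where
\begin{equation}\label{EqK}
K(x):=\frac1{2\pi|x|^3}\Big((1-b)I_2+3b\frac{xx^T}{|x|^2}\Big).
\end{equation}
In particular, for a unit vector $e$ the scalar operator $M_{ee}:=e^TMe$ satisfies
\begin{equation}\label{Markov}
\skalp{M_{ee}\varphi,\varphi}=\tfrac12\iint e^TK(x-y)e\,\big(\varphi(x)-\varphi(y)\big)^2dx\,dy,\qquad e^TKe>0 .
\end{equation}

\begin{lemma}\label{LemSymb}
\begin{enumerate}
\item[(i)] $\hat S$ is smooth on the torus except at $0$, and $|\partial^\alpha\hat S(\theta)|\le C_\alpha|\theta|^{1-|\alpha|}$. Moreover, $h^{-1}\hat S(h\xi)\to S^0(\xi)$ as $h\downarrow0$.
\item[(ii)] $|S(z)|\le C(1+|z|)^{-3}$, and $S(z)t=-K(z)t+o(|z|^{-3})$ as $|z|\to\infty$, uniformly for unit vectors $t\in\R^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Integration by parts on the half-space gives
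\begin{equation}\label{parts}
a(U,W)=\int(\nabla U:\nabla W+\kappa\dv U\dv W)+\int_{x_3=0}(W_3\dv U_{12}+U_3\dv W_{12}).
\end{equation}
The boundary integral contributes to $\hat S$ a trigonometric polynomial vanishing at $0$. For $U=E_\theta Y$, the volume part of the energy equals
\[
\sum_{j,k=0}^1\int_0^\infty\overline{Y^{(j)}}\cdot P_{jk}(\theta)Y^{(k)}\,dx_3\ \ge\ c\int_0^\infty\big(|\theta|^2|Y|^2+|Y'|^2\big)dx_3,
\]
with trigonometric polynomials $P_{jk}(\theta)=O(|\theta|^{2-j-k})$.

Given $\theta_0\ne0$, put $h=|\theta_0|$ and $\theta=h\xi$, pass to the variable $hx_3$ and divide by $h$. We obtain a form on $H^1(0,\infty)$ with coefficients $h^{j+k-2}P_{jk}(h\xi)$, restricted to piecewise linear functions of mesh size $h$. It is holomorphic in $\xi$, and uniformly bounded and coercive on a complex ball of fixed radius around $\theta_0/h$. By the Lax--Milgram lemma, $h^{-1}\hat S(h\xi)$ extends to a uniformly bounded holomorphic function on this ball. Cauchy's estimates give the asserted bounds.

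As $h\downarrow0$, the coefficients tend to those of the continuous problem and the Galerkin spaces become dense, so the minima converge. The continuous minimizer with boundary value $v$ is $e^{\eta\cdot x}\big(v+bx_3|\xi|^{-1}(\eta\cdot v)\eta\big)$ with $\eta=(i\xi,-|\xi|)$. Inserting it in \eqref{parts} gives $S^0$.

(ii) Put $h=1/|z|$ and split the Fourier integral for $h^{-3}S(z)$ by a smooth dyadic partition of unity in $\xi=\theta/h$. By (i) and four integrations by parts, the piece with $|\xi|\sim2^j$ is $O(\min\{2^{3j},2^{-j}\})$. Each piece converges, uniformly in $z/|z|$, to the corresponding piece for $S^0$. It remains to note that the off-diagonal blocks of $S^0$ are polynomials, so their kernels vanish away from the origin.
\end{proof}

The bound $\F<\F_0$ is used only through the next lemma, which is proved in the Appendix. By symmetry, its first part also holds with the indices $1$ and $2$ interchanged.

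\begin{lemma}\label{LemCoer}
One has $\hat S(\theta)\succeq c|\theta|I$ and $\hat S_{31}(0,\theta_2)=0$. Moreover, for finitely supported $\varphi:\Z^2\to\R$ and $v:\Z^2\to\R^3$,
\begin{enumerate}
\item[(i)] $|\skalp{S_{31}\varphi,s\varphi}|\le\F_0^{-1}\skalp{S_{11}\varphi,\varphi}$ whenever $s:\Z^2\to\{\pm1\}$ depends on $z_2$ only;
\item[(ii)] $|\skalp{Sv,|v_{12}|e_3}|\le\F_0^{-1}\skalp{Sv,v}$, where $|v_{12}|$ is taken node by node.
\end{enumerate}
\end{lemma}

From now on, the origin is the midpoint of the bottom face. Let $G$ be a set of contact nodes in the square $[-L/2,L/2]^2$, where $L\ge2$ is an integer. For $v:G\to\R^3$, let $\skalp{S^Nv,v}$ be the least energy of a discrete field in the clamped cuboid whose bottom values are $v$, extended by zero.

\begin{lemma}\label{LemCube}
There is $\alpha_0>0$ such that $|\skalp{(S^N-S)v,v}|\le C(L/N)^{\alpha_0}\norm v^2$ for $N\ge8L$.
\end{lemma}
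\begin{proof}
We use Widman's hole-filling argument \cite{Wid}. Let $U$ be either of the two minimizers. Its energy is at most $C\norm v^2$. For an integer $k\in[L,N/4]$, let $e(k)$ be its energy outside $\Omega_k:=[-k,k]^2\times[0,k]$. Let $U_k$ be the nodal interpolant of $\chi U$, where $\chi=1$ on $\Omega_k$, $\chi=0$ outside $\Omega_{2k}$ and $|\nabla\chi|\le C/k$. The field $U_k$ is admissible for both problems.

Since $U$ vanishes on the bottom of $\Omega_{2k}\setminus\Omega_k$, the Korn and Poincar\'e inequalities bound the energy of $U_k$ in this set by $C(e(k)-e(2k))$. Minimality gives $e(k)\le C(e(k)-e(2k))$, and hence $e(k)\le C(L/k)^{\alpha_0}\norm v^2$. The other minimum is at most $a(U_k,U_k)\le a(U,U)+Ce(k)$. Take $k=\lfloor N/4\rfloor$.
\end{proof}

\section{Nodes with a prescribed slip direction}

\begin{definition}\label{DefGuided}
A {\em guided system} is a finite set $G\subset\Z^2$ together with rational unit vectors $t_i\in\R^2$, signs $s_i\in\{\pm1\}$ and rational numbers $Z_i\ge0$, $i\in G$. A vector $\varphi\in\R^G$ is a {\em state under the forces} $f\in\R^G$ if
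\begin{equation}\label{LCP}
0\le Z_i+s_i\varphi_i\ \perp\ s_i\big[(t_i+\F s_ie_3)\cdot(S(\varphi t))^i-f_i\big]\ge0,\qquad i\in G.
\end{equation}
Here $\varphi t$ equals $\varphi_it_i$ on $G$ and vanishes elsewhere.
\end{definition}

A guided system is realized in the cuboid by pressing the nodes outside $G$ firmly to the foundation and bringing node $i\in G$ to the verge of sliding in the direction $s_it_i$. Let $G\subset[-L/2,L/2]^2$. Put $N:=2L^{k_0}$, with a fixed integer $k_0$ so large that the factor $C(L/N)^{\alpha_0}$ in Lemma \ref{LemCube} is at most $L^{-3}$. Define nodal vectors $\bar u,\bar r$ by
\[
\bar u^i:=Z_is_it_i,\quad \bar r^i:=L^5(e_3-\F s_it_i)\quad(i\in G),\qquad \bar r^i:=N^9e_3\quad\text{(other contact nodes)},
\]
all remaining entries being zero. The load is
\begin{equation}\label{load}
l:=A\bar u+ft-\bar r.
\end{equation}

\begin{proposition}\label{PropGuided}
Assume that all $Z_i$ and $|f_i|$ are bounded by a fixed constant and that $L$ is sufficiently large. Then for every $N^{-3}$-solution $u$ of \eqref{GE} with the load \eqref{load} there is a state $\varphi$ under some forces $f'$ such that
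\[
|f_i'-f_i|+|u^i-\bar u^i-\varphi_it_i|\le C/L,\qquad i\in G.
\]
\end{proposition}
\begin{proof}
By Lemma \ref{LemT} we may assume that $u$ is an exact solution for a load $l'$ with $\norm{l'-l}\le\gamma N^{-3}$. Let $r=Au-l'$.

By \eqref{law}, $\skalp{r,u}\le0$. The loads $-N^9e_3$ do nonpositive work, because $u_3^i\ge0$. Hence $\skalp{Au,u}\le CL^6\norm u$, and \eqref{spec} gives $\norm u\le CN^8$. At a contact node outside $G$ we thus have $r^i=N^9e_3+O(N^8)$. This vector lies in the interior of the friction cone, so $u^i=0$.

We now restrict all vectors to $G$. Eliminating the non-contact nodes and using \eqref{spec}, we get
\begin{equation}\label{cond}
r-\bar r=S^N(u-\bar u)-ft+O(1/N)\quad\text{in }\ell^2(G).
\end{equation}
Since $r^i\cdot u^i=-\F r^i_3|u^i_{12}|$,
\[
(r^i-\bar r^i)\cdot\big(u^i+\F|u^i_{12}|e_3\big)=-L^5\big(u^i_3+\F|u^i_{12}|-\F s_it_i\cdot u^i_{12}\big)\le0 .
\]
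Summing and using \eqref{cond} and Lemma \ref{LemCoer}(ii) yields
\[
(1-\F/\F_0)\skalp{Su,u}\le C(L+L^{-3}\norm u)\norm u .
\]
The Fourier transform of $u$ is bounded by $CL\norm u$, so $\hat S\succeq c|\theta|I$ implies $\skalp{Su,u}\ge c\norm u^2/L$. It follows that $\norm u+\norm{r-\bar r}\le CL^2$.

Consequently $r^i_3>0$ and $u^i_3=0$, and the direction of $-r^i_{12}$ is $s_it_i+O(L^{-3})$. Define $\varphi$ by $Z_i+s_i\varphi_i=|u^i_{12}|$. Then $\norm{u-\bar u-\varphi t}\le C/L$. Taylor expansion at $\bar r^i$ and \eqref{cond} give
\begin{align*}
\F r^i_3-|r^i_{12}|&=(s_it_i+\F e_3)\cdot(r^i-\bar r^i)+O(1/L)\\
&=s_i\big[(t_i+\F s_ie_3)\cdot(S(\varphi t))^i-f_i\big]+O(1/L).
\end{align*}
The left-hand side is nonnegative and vanishes when $u^i_{12}\ne0$. This is \eqref{LCP} with $f_i'=f_i+O(1/L)$.
\end{proof}

\section{On the effective law of striped patches}

Guided systems and their limits will be compared through their behavior in an external field.

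\begin{definition}
A {\em device} consists of a convex subset $\mathcal K$ of a Hilbert space, a bilinear form $\fa$ on this space, and a linear mapping $\varphi\mapsto v(\varphi)$ into the $\R^2$-valued measures on a closed disc $\bar B_R\subset\R^2$. The measure $v(\varphi)$ is a {\em response} to a field $g\in C(\bar B_R;\R^2)$ if
\[
\varphi\in\mathcal K,\qquad \fa(\varphi,\psi-\varphi)\ge\int g\cdot dv(\psi-\varphi)\quad\forall\psi\in\mathcal K .
\]
\end{definition}

For a disc $B$, let $H(B)$ be the closure of $C_c^\infty(B)$ in $H^{1/2}(\R^2)$. It consists of the elements of $H^{1/2}(\R^2)$ supported in $\bar B$. Put $\beta:=\F(1-b)/2>0$.

\begin{definition}
A {\em patch device} is given by finitely many discs $B_j$ with disjoint closures in $B_R$, directions $e^j\in\{\pm e_1,\pm e_2\}$, bounds $Z_j>0$, drifts $\beta_j\in\{0,\beta\}$ and potentials $V_j\in\R$. Here $\mathcal K$ consists of the families $\varphi_j\in H(B_j)$ with $|\varphi_j|\le Z_j$, $v(\varphi)$ has the density $\sum_j\varphi_je^j$, and
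\[
\fa(\varphi,\psi):=\Big\langle M\sum_j\varphi_je^j,\sum_j\psi_je^j\Big\rangle+\sum_j\skalp{\beta_je^j\cdot\nabla\varphi_j+V_j\varphi_j,\psi_j}.
\]
\end{definition}

The potentials may be arbitrarily negative. Nevertheless, every patch device is a limit of guided systems, as we now show.

Let $e$ be one of the four directions and $e^\perp$ its rotation by $90^\circ$. Write $S_{ee}=e^TSe$, $S_{3e}=e_3^TSe$ and $S_{3\perp}=e_3^TSe^\perp$. By Lemma \ref{LemSymb}(i) we can fix a multiple $p$ of $4$ with $\hat S_{3\perp}(2\pi e^\perp/p)\ne0$.

For the disc $B_j$ and $e=e^j$, let $s:\Z^2\to\{\pm1\}$ be constant on the rows parallel to $e$ and $p$-periodic across them. In each period, $s=1$ on $p/2$ consecutive rows if $\beta_j=0$, and on $3p/4$ consecutive rows otherwise. Its mean value $\bar s$ then satisfies $\F(1-b)\bar s=\beta_j$. The first Fourier coefficient of $s$ is nonzero, so $S_{3\perp}^Ts\neq0$. Hence there is a real function $\zeta$, also constant on rows and $p$-periodic, with
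\begin{equation}\label{zeta}
\F\cdot\operatorname{mean}\,(s\,S_{3\perp}\zeta)=V_j .
\end{equation}

For $h>0$, let $G$ consist of all $i\in\Z^2$ with $hi\in\bigcup_jB_j$. If $hi\in B_j$, put $s_i=s(i)$, and choose a rational $Z_i\in[Z_j,Z_j+h]$ and a rational unit vector
\[
t_i=e+h\zeta(i)e^\perp+O(h^2).
\]
Let $\skalp{\cdot,\cdot}_h:=h^2\skalp{\cdot,\cdot}$, with norm $\norm\cdot_h$, and let $S^h:=h^{-1}S$. The {\em lattice device} $\D_h$ is given by
\[
\mathcal K=\{\varphi\mid s_i\varphi_i\ge-Z_i\},\quad
\fa_h(\varphi,\psi)=\skalp{S^h(\varphi t),\psi(t+\F se_3)}_h,\quad
v(\varphi)=h^2\sum_i\varphi_it_i\delta_{hi}.
\]
Its responses to $g$ correspond exactly to the states under the forces $f_i=h\,t_i\cdot g(hi)$.

\begin{proposition}\label{PropHom}
Let $\D$ be a patch device.
\begin{enumerate}
\item[(i)] For small $h$, every response $v$ of $\D_h$ to any field $g$ satisfies
\[|v|\le\sum_jZ_j\operatorname{area}(B_j)+C_\D h^{1/2}(1+\norm g_\infty).\]
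\item[(ii)] If $h\to0$, $g_h\to g$ uniformly and $v_h$ is a response of $\D_h$ to $g_h$, then a subsequence of $v_h$ converges in $\norm\cdot_*$ to a response of $\D$ to $g$.
\end{enumerate}
\end{proposition}
\begin{proof}
In this proof the constants depend on $\D$. Let $\varphi_j$ be the part of $\varphi$ belonging to $B_j$, extended by zero, and put $\norm\varphi_E^2:=\norm\varphi_h^2+\sum_j\skalp{S^h_{ee}\varphi_j,\varphi_j}_h$. In the $j$-th term, $e$, $s$ and $\zeta$ always refer to $B_j$. Expanding $t$, we obtain
\begin{equation}\label{split}
\fa_h(\varphi,\psi)=\sum_j\Big[\fb_h(\varphi_j,\psi_j)+\F\skalp{S_{3\perp}(\zeta\varphi_j),s\psi_j}_h\Big]+\mathfrak c_h(\varphi,\psi)+O\big(h^{1/2}\norm\varphi_E\norm\psi_E\big),
\end{equation}
where
\[
\fb_h(\varphi_j,\psi_j):=\skalp{S^h_{ee}\varphi_j,\psi_j}_h+\F\skalp{S^h_{3e}\varphi_j,s\psi_j}_h
\]
and $\mathfrak c_h$ collects the interactions of different discs. The remainder is estimated by $\norm{S^h}\le C/h$ and the Cauchy--Schwarz inequality for $S^h$. By Lemma \ref{LemSymb}(ii), the kernel of $\mathfrak c_h$ converges uniformly to $-e^j\cdot K(x-y)e^k$ on $B_j\times B_k$, $j\neq k$.

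(i) Lemma \ref{LemCoer}(i) gives
\begin{equation}\label{bpos}
\fb_h(\varphi_j,\varphi_j)\ge(1-\F/\F_0)\skalp{S^h_{ee}\varphi_j,\varphi_j}_h ,
\end{equation}
whence $\fa_h(\varphi,\varphi)\ge c\norm\varphi_E^2-C\norm\varphi_h^2$. From $\hat S\succeq c|\theta|I$ we get
\begin{equation}\label{shift}
\norm{\varphi_j(\cdot+z)-\varphi_j}_h^2\le Ch|z|\,\norm\varphi_E^2,\qquad z\in\Z^2.
\end{equation}
Let $\varphi\in\mathcal K$. Within $p$ steps across the rows from any node, there is a node at which $\varphi_j\le Z_j+h$ and one at which $\varphi_j\ge-Z_j-h$. Therefore
\begin{equation}\label{box}
\norm{(|\varphi_j|-Z_j-h)_+}_h\le Ch^{1/2}\norm\varphi_E .
\end{equation}
For a response, the test vector $\psi=0$ gives $\fa_h(\varphi,\varphi)\le C\norm g_\infty\norm\varphi_h$. Together with \eqref{box} this implies $\norm\varphi_E\le C(1+\norm g_\infty)$ for small $h$. Another application of \eqref{box} proves (i).

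(ii) Let $v_h=v(\varphi^h)$, and regard $\varphi^h$ as a piecewise constant function on the grid $h\Z^2$. The norms $\norm{\varphi^h}_E$ are bounded. By \eqref{shift} and the Kolmogorov--Riesz theorem, $\varphi^h\to\varphi$ in $L^2$ along a subsequence. Fatou's lemma in Fourier variables shows that $\varphi_j\in H(B_j)$, and \eqref{box} gives $|\varphi_j|\le Z_j$. Thus $v_h\to v(\varphi)$ in $\norm\cdot_*$.

Let $\psi_j\in C_c^\infty(B_j)$, sampled on the grid. On the modulated function $z\mapsto e^{i\theta\cdot z}\psi_j(hz)$, the operator $S$ acts by multiplying $\hat\psi_j(\xi)$ by $\hat S(\theta+h\xi)$. We apply this with the frequencies $\theta=2\pi ke^\perp/p$ occurring in $s$ and $\zeta$, and use dominated convergence.

First, $S_{3\perp}(\zeta\psi_j)=\psi_jS_{3\perp}\zeta+o(1)$ uniformly. Since $S$ is bounded, \eqref{zeta} and density show that the second term in the bracket of \eqref{split} tends to $V_j\skalp{\cdot,\cdot}$ along any two $L^2$-convergent sequences of arguments.

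Next, $S^h_{ee}\psi_j\to M_{ee}\psi_j$ and $S^h_{3e}\psi_j\to(1-b)e\cdot\nabla\psi_j$ uniformly. At each nonzero frequency of $s$, the symbol $\hat S_{3e}$ is smooth and vanishes. The corresponding part of $(S^h_{3e})^T(s\psi_j)$ is therefore a uniformly convergent function times a rapidly oscillating exponential, and it tends weakly to zero. Put $\fb(\varphi_j,\psi_j):=\skalp{M_{ee}\varphi_j+\beta_je\cdot\nabla\varphi_j,\psi_j}$. We conclude that
\[
\fb_h(\varphi^h_j,\psi_j)\to\fb(\varphi_j,\psi_j),\quad
\fb_h(\psi_j,\varphi^h_j)\to\fb(\psi_j,\varphi_j),\quad
\fb_h(\psi_j,\psi_j)\to\fb(\psi_j,\psi_j).
\]
By \eqref{bpos}, $\fb_h(\varphi_j^h-\psi_j,\varphi_j^h-\psi_j)\ge0$. Letting $h\to0$ and then $\psi_j\to\varphi_j$ in $H(B_j)$ gives $\liminf\fb_h(\varphi^h_j,\varphi^h_j)\ge\fb(\varphi_j,\varphi_j)$.

We can now pass to the limit in the variational inequality for all $\psi_j\in C_c^\infty(B_j)$ with $|\psi_j|\le Z_j$. These are admissible for $\D_h$. By dilation and mollification, they are dense in the constraint set of $\D$.
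\end{proof}

\section{Construction of a non-reciprocal switch}

\subsection{Point devices}

We now shrink all discs but one to points. The remaining disc carries the drift.

\begin{definition}
A {\em point device} is given by distinct points $x_1,\dots,x_J$, directions $e^j\in\{\pm e_1,\pm e_2\}$, numbers $d_j\in\R$, $Z_j>0$, $\tau>0$, and a disc $B$ whose closure contains no $x_j$. The points and $\bar B$ lie in $B_R$. Put
\[
c_{jk}:=e^j\cdot K(x_j-x_k)e^k\ \ (j\ne k),\quad c_{jj}:=0,\quad k_j(x):=e_1\cdot K(x-x_j)e^j,
\]
and let $\Lo:=M_{11}+\beta\partial_1+\tau^{-1}$, acting from $H(B)$ to its dual. The set $\mathcal K$ consists of the pairs $(m,\varphi)\in\R^J\times H(B)$ with $|m_j|\le Z_j$ and $|\varphi|\le1$. Further, $v(m,\varphi):=\sum_jm_je^j\delta_{x_j}+\varphi e_1\,dx$ and
\[
\fa\big((m,\varphi),(m',\psi)\big):=\sum_jd_jm_jm_j'-\sum_{j,k}c_{jk}m_km_j'-\sum_j\skalp{k_j,m_j\psi+m_j'\varphi}+\skalp{\Lo\varphi,\psi}.
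\]
\end{definition}

\begin{lemma}\label{LemPoint}
For a point device $\D$ and small $r>0$ there are patch devices $\D^r$ with the following properties. The sum of bound times area over the discs of $\D^r$ is at most $\operatorname{area}(B)+C\sum_jZ_j$. If $r\to0$, $g_r\to g$ uniformly and $v_r$ is a response of $\D^r$ to $g_r$, then a subsequence of $v_r$ converges in $\norm\cdot_*$ to a response of $\D$ to $g$.
\end{lemma}
\begin{proof}
Let $e=e^j$. By \eqref{Markov}, $-M_{ee}$ generates a symmetric stable semigroup. On the unit disc, $M_{ee}$ has discrete Dirichlet spectrum. Its least eigenvalue $\lambda$ is simple, with an eigenfunction $\rho_j\ge0$, because taking the modulus strictly decreases \eqref{Markov} for a function that changes sign. The function $\rho_j$ is bounded, since the Dirichlet semigroup is dominated by the free one, whose kernel lies in $L^2$. Normalize $\int\rho_j=1$.

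We keep the disc $B$, with direction $e_1$, bound $1$, drift $\beta$ and potential $1/\tau$. We replace $x_j$ by the disc of radius $r$ around it, with direction $e^j$, no drift,
\[
\text{bound }\ r^{-2}Z_j\norm{\rho_j}_\infty\quad\text{and potential }\ -\lambda/r+r^2d_j\norm{\rho_j}^{-2}.
\]
The first property is clear. Writing $\varphi_j(x)=r^{-2}\tilde\varphi_j((x-x_j)/r)$, the self-interaction of the $j$-th disc becomes
\[
r^{-3}\skalp{(M_{ee}-\lambda)\tilde\varphi_j,\tilde\psi_j}+d_j\norm{\rho_j}^{-2}\skalp{\tilde\varphi_j,\tilde\psi_j}.
\]
All $\tilde\varphi_j$ are uniformly bounded, and different discs interact through smooth kernels. Testing with $0$ shows that $\skalp{(M_{ee}-\lambda)\tilde\varphi_j,\tilde\varphi_j}=O(r^3)$ and that the component on $B$ is bounded in $H(B)$. Along a subsequence, this component converges weakly in $H(B)$, and $\tilde\varphi_j\to m_j\rho_j$ in $L^2$ with $|m_j|\le Z_j$.

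Now test with $\tilde\psi_j=m_j'\rho_j$, $|m_j'|\le Z_j$, and any admissible function on $B$. The terms $r^{-3}\skalp{(M_{ee}-\lambda)\tilde\varphi_j,\tilde\psi_j-\tilde\varphi_j}$ are nonpositive and may be dropped. The quadratic form of $\Lo$ is weakly lower semicontinuous, and all other terms converge. The limit is the variational inequality of $\D$.
\end{proof}

\subsection{The switch}

The {\em moments of order at most $q$} of a measure $v$ are the vectors $\int\frac{(-x)^\alpha}{\alpha!}\,dv\in\R^2$, $|\alpha|\le q$. We first find a stable chain of points with a single soft mode, all of whose low moments vanish.

\begin{lemma}\label{LemChain}
For every $q$ there are points $x_j$, directions $e^j$ and numbers $\mu_j^0>0$, $j=1,\dots,J$, with $e^1=e_1$, such that
\begin{enumerate}
\item[(i)] the mapping that assigns to $\mu\in\R^J$ the moments of order at most $q$ of $\sum_j\mu_je^j\delta_{x_j}$ is surjective and vanishes at $\mu^0$;
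\item[(ii)] with $d^0_j:=\sum_kc_{jk}\mu_k^0/\mu_j^0$, the symmetric matrix $X^0:=\operatorname{diag}(d^0)-(c_{jk})$ is positive semidefinite and has the kernel $\R\mu^0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n$ be large, $J:=2(q+2)n$ and $\vartheta_j:=(j-\frac12)/n$. Put
\[
x_j:=(\vartheta_j,-\sin\pi\vartheta_j),\qquad \mu_j^0:=\binom{q+1}{\lfloor\vartheta_j/2\rfloor},
\]
and let $e^j=e_1,e_2,-e_1,-e_2$ for $\lfloor\vartheta_j\rfloor\equiv0,1,2,3\pmod 4$, respectively.

(i) Increasing $\vartheta_j$ by $2$ translates $x_j$ by $2e_1$ and reverses $e^j$. The measure belonging to $\mu^0$ is thus a finite difference of order $q+1$, and its moments of order at most $q$ vanish. Suppose that a polynomial field $P$ of degree at most $q$ satisfies $P(x_j)\cdot e^j=0$ for all $j$. Each component of $P$ then has $q+2$ zeros on each of at least $n/2>q$ horizontal lines. Hence $P=0$, which proves surjectivity.

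(ii) For $m_j=\mu_j^0\psi_j$ one has
\begin{equation}\label{lapl}
m^TX^0m=\sum_{j<k}c_{jk}\mu^0_j\mu^0_k(\psi_j-\psi_k)^2 .
\end{equation}
By \eqref{EqK}, the diagonal entries of $K(x)$ are positive, and the off-diagonal entry has the sign of the slope of $x$. The curve has slope $\pi$ at odd integers, where $\pm e_1$ changes to $\pm e_2$. It has slope $-\pi$ at even integers, where $\pm e_2$ changes to $\mp e_1$. Therefore
\[
c_{jk}\ge c\,n^3|j-k|^{-3}\quad\text{if }0<|j-k|\le n/4,\qquad |c_{jk}|\le C\quad\text{otherwise},
\]
with constants independent of $n$.

Let $E_r:=\sum_j(\psi_{j+r}-\psi_j)^2$ and $\Sigma_\ell:=\sum_{r\le\ell}E_r$. From $E_{2r}\le4E_r$ and $E_{2r-1}\le2E_r+2E_{r-1}$ we get $\Sigma_{2\ell}\le8\Sigma_\ell$. Thus $\ell^{-3}\Sigma_\ell\ge(2J)^{-3}\Sigma_J$ for every power of two $\ell\le J$. Summing over the powers of two $\ell\le n/4$ gives
\[
\sum_{r\le n/4}r^{-3}E_r\ge\tfrac78\sum_\ell\ell^{-3}\Sigma_\ell\ge\tfrac78(2J)^{-3}\log_2(n/4)\,\Sigma_J .
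\]
So \eqref{lapl} is at least $(c_q\log n-C_q)\Sigma_J$. For large $n$ this is positive unless $\psi$ is constant.
\end{proof}

By reciprocity, a uniform field does not excite the soft mode of this chain. A suitably placed disc with drift changes this.

\begin{proposition}\label{PropSwitch}
For every $q$ there are constants $R,C$ and a unit vector $\hat e\in\R^2$ with the following property. For every sufficiently small family $\fm=(\fm_\alpha)_{|\alpha|\le q}$ of vectors in $\R^2$ there are a point device $\D(\fm)$ in $B_R$ with $\sum_jZ_j\le C$, a measure $v^\fm$ on $\bar B_R$ with $|v^\fm|\le C$, and a bounded linear functional $y^\fm$ on $C(\bar B_R;\R^2)$ such that:
\begin{enumerate}
\item[(i)] the moments of order at most $q$ of $v^\fm$ are $\fm$;
\item[(ii)] every response $v$ to a field with $\norm g_\infty\le1/C$ satisfies
\[
|v-\sigma v^\fm|\le C\norm g_\infty,\qquad\sigma\in[-1,1],\qquad\sigma=\sign y^\fm(g)\ \text{ if }y^\fm(g)\ne0,
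\]
where $\sigma=\int\chi^\fm\cdot dv$ for a fixed field $\chi^\fm$ of Lipschitz norm at most $C$;
\item[(iii)] $y^\fm\to y^0$ in norm as $\fm\to0$, and $y^0(g)=\hat e\cdot g$ for constant fields $g$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\em Step 1: choice of $B$.} Take the chain from Lemma \ref{LemChain}. Deleting the first row and column of $X^0$ leaves a positive definite matrix. Hence there is a unique $m^0$ with $m^0_1=0$ and $(X^0m^0)_j=e^j\cdot e_1$ for $j\ge2$. Put
\[
\Phi^0:=\sum_j\mu^0_jk_j,\qquad\Psi^0:=1+\sum_jm^0_jk_j .
\]
These functions are real analytic away from the points $x_j$, and at infinity they tend to $0$ and $1$, respectively. Since $\Phi^0$ is unbounded near $x_1$, it is not identically zero on some horizontal line avoiding all $x_j$. On this line $\Phi^0$ and $\Psi^0$ are linearly independent, so their Wronskian is not identically zero. We can therefore fix a disc $B$, whose closure avoids all $x_j$, with
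\begin{equation}\label{Wr}
\int_B(\Psi^0\partial_1\Phi^0-\Phi^0\partial_1\Psi^0)\ne0 .
\end{equation}

{\em Step 2: the operator $\Lo$.} Let $\Lo_0:=M_{11}+\beta\partial_1$. The drift is skew, so $\Lo$ is coercive and $\norm{\Lo^{-1}}\le\tau$ on $L^2(B)$. For $f\in C_c^\infty(B)$ one has $\tau^{-1}\Lo^{-1}f=f-\Lo^{-1}\Lo_0f$. Hence $\tau^{-1}\Lo^{-1}\to I$ strongly on $L^2(B)$ as $\tau\downarrow0$, and the same holds for the adjoint. Testing $\Lo\varphi=f$ with $(\pm\varphi-\tau\norm f_\infty)_+$ annihilates the drift term, and \eqref{Markov} gives
\begin{equation}\label{maxp}
\norm{\Lo^{-1}f}_\infty\le\tau\norm f_\infty .
\end{equation}
We claim that for $\Phi,\Psi$ smooth near $\bar B$,
\begin{equation}\label{anti}
\lim_{\tau\downarrow0}\tau^{-2}\big(\skalp{\Phi,\Lo^{-1}\Psi}-\skalp{\Psi,\Lo^{-1}\Phi}\big)=\beta\int_B(\Psi\partial_1\Phi-\Phi\partial_1\Psi).
\end{equation}
We may assume $\Phi,\Psi\in C_c^\infty(\R^2)$. The symbol of $\Lo_0$ is Lipschitz continuous, so its commutators with $\Phi$ and $\Psi$ are bounded on $L^2$. Moreover,
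\[
\Lo^{-1}\Psi=\Psi\,\Lo^{-1}1-\Lo^{-1}[\Lo_0,\Psi]\Lo^{-1}1,
\]
and likewise for $\Phi$. The limit in \eqref{anti} is thus the value of
\[
\skalp{\Psi\chi,[\Lo_0,\Phi]\chi}-\skalp{\Phi\chi,[\Lo_0,\Psi]\chi}
\]
at the characteristic function $\chi$ of $B$. For smooth $\chi$, the symmetry of $M_{11}$ reduces this expression to $\beta\int\chi^2(\Psi\partial_1\Phi-\Phi\partial_1\Psi)$. Continuity in $\chi\in L^2$ proves \eqref{anti}.

{\em Step 3: the devices.} Let $\Theta_{jk}:=\skalp{k_j,\Lo^{-1}k_k}=O(\tau)$. For $\mu$ near $\mu^0$ choose $d$ such that
\[
X:=\operatorname{diag}(d)-(c_{jk})-\Theta\quad\text{satisfies}\quad X\mu=0,
\]
and put $Z_1:=\mu_1$ and $Z_j:=2\mu_j$ for $j\ge2$. For small $\tau$ and $\mu$ near $\mu^0$, the form $\fa$ is coercive on $\{m_1=0\}$. Likewise, $X$ without its first row and column has a uniformly bounded inverse. Without constraints, the equations of the device read
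\begin{equation}\label{lin}
\varphi=\Lo^{-1}\Big(g_1+\sum_jm_jk_j\Big),\qquad Xm=\hat g,\qquad \hat g_j:=e^j\cdot g(x_j)+\skalp{k_j,\Lo^{-1}g_1}.
\end{equation}
Let $v_\mu:=v\big(\mu,\Lo^{-1}\sum_j\mu_jk_j\big)$ be the measure of the soft mode.

Consider a response $v$ to a small field $g$, and put $\sigma:=m_1/\mu_1\in[-1,1]$. Clearly $\sigma=\int\chi\cdot dv$ for a Lipschitz field $\chi$ supported near $x_1$. For this value of $m_1$, the other unknowns are the unique solution of a coercive variational inequality. On the other hand, solving \eqref{lin} without the first row of $Xm=\hat g$ gives $m=\sigma\mu+O(\norm g_\infty)$. By \eqref{maxp}, this solution satisfies all constraints when $\tau$ and $g$ are small. It is therefore the response, and $|v-\sigma v_\mu|\le C\norm g_\infty$.

Let $y\in\R^J$ be the unique vector with $y_1=1$ and $(y^TX)_j=0$ for $j\ge2$. Since $X\mu=0$, we have $y^TX=0$. Put $y_\mu(g):=y^T\hat g$. Then $(Xm-\hat g)_1=-y_\mu(g)$. The variational inequality for $m_1$ now forces $\sigma=\sign y_\mu(g)$ whenever $y_\mu(g)\ne0$.

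{\em Step 4: the moments.} The moments of order at most $q$ of $v_\mu$ depend linearly on $\mu$, through an $O(\tau)$ perturbation of the surjection in Lemma \ref{LemChain}(i). Hence they vanish at some $\mu^\tau$ with $\mu^\tau\to\mu^0$. We claim that $y_{\mu^\tau}(e_1)\ne0$ for all small $\tau$.

Suppose that $y_\mu(e_1)=0$ for $\mu=\mu^\tau$ along a sequence $\tau\downarrow0$. For $g=e_1$, the equation $Xm=\hat g$ then has a solution with $m_1=0$, and $m\to m^0$. Put $\Phi:=\sum_j\mu_jk_j$ and $\Psi:=1+\sum_jm_jk_j$. From $X\mu=0$ we get
\[
\mu^T\hat g=\mu^TXm-m^TX\mu=\skalp{\Psi-1,\Lo^{-1}\Phi}-\skalp{\Phi,\Lo^{-1}(\Psi-1)}.
\]
Since $v_\mu$ has total mass zero, we also have
\[
\mu^T\hat g=\sum_j\mu_je^j\cdot e_1+\skalp{\Phi,\Lo^{-1}1}=-\skalp{1,\Lo^{-1}\Phi}+\skalp{\Phi,\Lo^{-1}1}.
\]
Hence $\skalp{\Phi,\Lo^{-1}\Psi}=\skalp{\Psi,\Lo^{-1}\Phi}$. But $\Phi\to\Phi^0$ and $\Psi\to\Psi^0$ in a fixed finite-dimensional space, so this contradicts \eqref{Wr} and \eqref{anti}.

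Finally, fix a small $\tau$. By surjectivity there is an affine mapping $\fm\mapsto\mu(\fm)$ with $\mu(0)=\mu^\tau$ such that $v^\fm:=v_{\mu(\fm)}$ has the moments $\fm$. Let $\D(\fm)$ be the corresponding device. Let $y^\fm$ be $y_{\mu(\fm)}$ divided by the norm of the restriction of $y_{\mu^\tau}$ to constant fields. Then (i)--(iii) hold.
\end{proof}

The last ingredient shows that finitely many moments suffice to shape the emitted field on a whole lattice.

\begin{lemma}\label{LemRunge}
The functions $z\mapsto\partial^\alpha K(z)\xi$, with arbitrary multi-indices $\alpha$ and $\xi\in\R^2$, span a dense subspace of $\ell^1(\Z^2\setminus\{0\};\R^2)$.
\end{lemma}
\begin{proof}
Let a bounded family $(m(z))_{z\ne0}$ annihilate all these functions. The field $\sum_{z\ne0}K(z-x)m(z)$ is real analytic in $x$ on the complement of $\Z^2\setminus\{0\}$, because the series converges uniformly on a complex neighborhood of each point there. All its derivatives vanish at $x=0$, so it vanishes identically. Letting $x\to z$ and using $K(x)\succeq c|x|^{-3}I$ gives $m(z)=0$. The Hahn--Banach theorem completes the proof.
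\end{proof}

\section{Simulation of threshold networks}

\begin{definition}
A {\em network of range $\varrho$} consists of a set of sites $\mathcal V\subset\{1,\dots,n\}^2$ and integers $w_z$, $w_{zz'}$ of modulus at most $\varrho$, where $w_{zz'}=0$ unless $0<|z-z'|\le\varrho$. The input of site $z$ is
\[
I_z(\sigma):=w_z+\sum_{z'}w_{zz'}\sigma_{z'} .
\]
A vector $\sigma\in[-1,1]^{\mathcal V}$ is an {\em $\eta$-fixed point} if $\sigma_z=\sign I_z(\sigma)$ whenever $|I_z(\sigma)|\ge\eta$. A vector $\sigma\in\{\pm1\}^{\mathcal V}$ is a {\em strict fixed point} if $\sigma_zI_z(\sigma)>0$ for all $z$.
\end{definition}

The weights need not be symmetric, and connections may cross.

\begin{theorem}\label{ThSim}
Assume \eqref{range}, and fix $\varrho$ and $\eta>0$. There is an algorithm, polynomial in $n$, which converts any network of range $\varrho$ into a mesh parameter $N$, a rational load $l$ with entries of modulus at most $N^{10}$, and a rational affine mapping $u\mapsto\sigma(u)\in\R^{\mathcal V}$ such that:
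\begin{enumerate}
\item[(i)] for every $N^{-3}$-solution $u$ of \eqref{GE} there is an $\eta$-fixed point $\tilde\sigma$ with $\norm{\sigma(u)-\tilde\sigma}_\infty\le\eta$;
\item[(ii)] for every strict fixed point $\sigma^*$ there is an exact solution $u$ with $\norm{\sigma(u)-\sigma^*}_\infty\le\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $W\geq1$ be a bound, depending only on $\varrho$, for $|w_z|+\sum_{z'}|w_{zz'}|$. We may assume $\eta(3W+1)\le1$. For use in (ii), we prove (i) for all real $w_z$ with $|w_z|\le2W+1$. The parameters $q,D,r,h$ below are chosen in this order, independently of the network.

{\em Step 1: the switches.} The {\em type} of a site $z'$ is its pattern of outgoing weights $w(\cdot):=w_{z'+\cdot,\,z'}$, extended by zero to $\Z^2\setminus\{0\}$. There are only finitely many possible types. Apply Lemma \ref{LemRunge} to $we_1$ and $we_2$ for each of them. We obtain an order $q$ such that, for every unit vector $e$, there are functions
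\[
E_w=\sum_{|\alpha|\le q}\partial^\alpha K\,\xi_{w,\alpha}\quad\text{with}\quad\sum_w\norm{E_w-we}_{\ell^1}\le\eta/2 .
\]
Apply Proposition \ref{PropSwitch} with this $q$, and take $e=\hat e$.

For a large integer $D$ put $\epsilon_D:=D^{-q-7/2}$. Let $\D_w$, $v^w$, $y^w$, $\chi^w$ belong to the moments $\fm_\alpha=D^{|\alpha|-q-1/2}\xi_{w,\alpha}$, which tend to zero as $D\to\infty$. Taylor's formula and the homogeneity of $K$ give
\begin{equation}\label{far}
(K*v^w)(Dz+x)=\epsilon_D\big(E_w(z)+O(D^{-1/2}|z|^{-4})\big),\qquad z\in\Z^2\setminus\{0\},\ |x|\le R .
\end{equation}
For a family of measures $v=(v_z)_{z\in\mathcal V}$ on $\bar B_R$, the field acting at site $z$ is
\[
\Gamma_z(v)(x):=\epsilon_Dw_z\hat e+\sum_{z'\ne z}(K*v_{z'})\big(D(z-z')+x\big),\qquad|x|\le R .
\]
Let $C_0$ be a bound, independent of $D$, for the sum of bound times area in all patch devices that Lemma \ref{LemPoint} associates with the $\D_w$. Since $|z|^{-3}$ is summable, there is $C_1$ such that $\max_z|v_z|\le C_0+1$ implies $\Gamma_z(v)\in\mathcal G$. Here $\mathcal G$ is the set of fields of Lipschitz norm at most $C_1D^{-3}$, a compact subset of $C(\bar B_R;\R^2)$.

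{\em Step 2: networks of point devices.} Suppose that, for each site $z$, the measure $\tilde v_z$ is a response of the point device of its type to some $\tilde g_z\in\mathcal G$, and that
\begin{equation}\label{cons}
\norm{\tilde g_z-\Gamma_z(\tilde v)}_\infty\le\epsilon_D/D .
\end{equation}
Let $\tilde\sigma_z$ be the number given by Proposition \ref{PropSwitch}(ii), and let $g_*:=\max_z\norm{\tilde g_z}_\infty$. That proposition, \eqref{far} and \eqref{cons} give $g_*\le C\epsilon_D+CD^{-3}g_*$, with $C$ independent of $D$ and of the network. Thus $g_*\le C\epsilon_D$, and the same relations yield
\[
\epsilon_D^{-1}\tilde g_z=w_z\hat e+\sum_{z'\ne z}\tilde\sigma_{z'}E_{\operatorname{type}(z')}(z-z')+O(D^{-1/2}).
\]
Apart from the remainder, the right-hand side is a constant field within $\eta/2$ of $I_z(\tilde\sigma)\hat e$. By Proposition \ref{PropSwitch}(iii), we can fix $D$ so large that
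\[
\big|\epsilon_D^{-1}y^{\operatorname{type}(z)}(\tilde g_z)-I_z(\tilde\sigma)\big|<\eta .
\]
Then $\tilde\sigma$ is an $\eta$-fixed point.

{\em Step 3: passage to the lattice.} Let $\delta>0$. Use Lemma \ref{LemPoint} to fix a small $r$, and then apply Proposition \ref{PropHom}(ii) to the patch devices $\D_w^r$. Since $\mathcal G$ is compact, both statements are uniform over $\mathcal G$. We obtain $\delta'\in(0,\delta)$ such that the following holds for all types and all small $h$:
\begin{quote}
$(*)$ If $v$ is a response of the lattice device $(\D_w^r)_h$ to a field $g$ within $\delta'$ of $\mathcal G$, then there is a response $\tilde v$ of $\D_w$ to some $\tilde g\in\mathcal G$ with $\norm{g-\tilde g}_\infty+\norm{v-\tilde v}_*\le\delta$.
\end{quote}

Let $1/h$ be an integer. For each site $z$, place the lattice device of its type around the node $Dz/h$. Together these devices form one guided system. At the nodes of site $z$ apply the forces $f_i:=hw_z\,t_i\cdot e^*$, where $e^*$ is a fixed rational vector with $(2W+1)|e^*-\epsilon_D\hat e|\le\delta'/4$. After a translation, the system lies in a square of side $L=O(n)$, and $L$ may be taken larger than any prescribed constant. Define $N$ and $l$ as in Section 4.

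Let $u$ be an $N^{-3}$-solution. Let $\varphi$ be the state from Proposition \ref{PropGuided}, and let $v_z$ be the measure of its part at site $z$. In \eqref{LCP}, move the contributions of the other sites to the forces. This shows that $v_z$ is a response of its lattice device to a field $g_z$. By Lemma \ref{LemSymb}(ii), we can choose $g_z$ with
\[
\norm{g_z-\Gamma_z(v)}_\infty\le o(1)\max_{z'}|v_{z'}|+\delta'/4+C/(hL).
\]
Here the nodal discrepancies are extended continuously without increasing their maximum, and $o(1)\to0$ as $h\to0$, uniformly in the network. Once $h$ is fixed, we take $L$ so large that the last term is at most $\delta'/4$. Proposition \ref{PropHom}(i) then gives
\[
\max_z|v_z|\le C_0+Ch^{1/2}\big(1+\max_z|v_z|\big).
\]
So we can fix $h$ such that $\max_z|v_z|\le C_0+1$ and $\norm{g_z-\Gamma_z(v)}_\infty\le\delta'$.

Now $(*)$ applies at each site. The resulting pairs satisfy $\norm{\tilde g_z-\Gamma_z(\tilde v)}_\infty\le C\delta$, because $\Gamma_z$ is Lipschitz continuous with respect to $\max_{z'}\norm{v_{z'}}_*$. If $\delta$ was chosen small enough, \eqref{cons} holds. Then $\tilde\sigma$ is an $\eta$-fixed point by Step 2, and
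\[
\Big|\int\chi^{\operatorname{type}(z)}\cdot dv_z-\tilde\sigma_z\Big|\le\eta/2 .
\]
This integral is a finite linear combination of the vectors $\varphi_it_i=u^i_{12}-\bar u^i_{12}+O(1/L)$. Define $\sigma_z(u)$ by omitting the remainder and replacing the finitely many coefficients by close rationals. This proves (i).

The algorithm merely copies blocks of rational data from a fixed finite list and evaluates \eqref{load}. Since $N$ is polynomial in $n$, so is its running time.

{\em Step 4: proof of (ii).} Replace $w_z$ by $w_z+\vartheta\sigma_z^*$ with $\vartheta\in[0,W+1]$. The load depends affinely on $\vartheta$, and by Lemma \ref{LemT} all the resulting mappings $T$ preserve one ball. By Browder's theorem \cite{Bro}, there is a connected set $\mathcal C$ of pairs $(\vartheta,u)$, with $u$ a fixed point, which meets both $\vartheta=0$ and $\vartheta=W+1$.

Let $\mathcal C^*$ be the closed subset of $\mathcal C$ on which $\norm{\sigma(u)-\sigma^*}_\infty\le\eta$. By (i), it contains the points with $\vartheta=W+1$. If $\norm{\sigma(u)-\sigma^*}_\infty<2\eta$, then $\norm{\tilde\sigma-\sigma^*}_\infty<3\eta$. In this case $\sigma_z^*I_z(\tilde\sigma)\ge1-3W\eta\ge\eta$ for all $z$, and so $\tilde\sigma=\sigma^*$. Hence $\mathcal C^*$ is also open in $\mathcal C$. Thus $\mathcal C^*=\mathcal C$, and a point with $\vartheta=0$ gives the required solution.
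\end{proof}

\begin{theorem}\label{ThPPAD}
For all rational $\nu$ and $\F$ satisfying \eqref{range}, the problem {\sc Block}$(\nu,\F)$ is PPAD-complete. It remains so for $\epsilon=N^{-3}$ and loads with entries of modulus at most $N^{10}$.
\end{theorem}
\begin{proof}
Let $\Pi$ be the projection onto a ball from Lemma \ref{LemT}. Then $T\circ\Pi$ is a Lipschitz self-mapping of a cube containing this ball, and it can be evaluated to any accuracy in polynomial time. Moreover, $\norm{\Pi u-T(\Pi u)}\le\norm{u-T(\Pi u)}$. Hence the problem lies in PPAD.

Consider an instance of {\sc Pure-Circuit}, and encode $0$ and $1$ by $-1$ and $1$. A site with input $I=\sigma'$ copies the value $\sigma'$ of another site. A NOR gate is represented by a site with $I=-\sigma'-\sigma''-1$. A PURIFY gate is represented by two sites with $I=2\sigma'+1$ and $I=2\sigma'-1$, both reading the same site.

Number the variables so that the two outputs of each PURIFY gate are consecutive, and divide $\Z^2$ into $2\times2$ blocks $(i,j)$. Variable $j$ is located at the first site of block $(j,j)$. The first sites of the other blocks in row $j$ copy it outward, step by step. Two further sites in the blocks of column $i$ carry the inputs of the gate with first output $i$, again by copying, from their rows to block $(i,i)$. The output sites read them there. This is a network of range $5$.

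Apply Theorem \ref{ThSim} with $\eta=\frac1{10}$, and let $u$ be an $N^{-3}$-solution. Assign to the variable at site $z$ the value $1$ if $\sigma_z(u)\ge0.9$, the value $0$ if $\sigma_z(u)\le-0.9$, and $\bot$ otherwise. Sites with $\tilde\sigma_z=\pm1$ are decoded correctly. Conversely, a variable with a value in $\{0,1\}$ has $|\tilde\sigma_z|\ge0.8$, so all its copies equal $\sign\tilde\sigma_z$.

Whenever a rule in Theorem \ref{ThPure} prescribes an output, the input of the output site therefore has the required sign and modulus at least $1$. Finally, $\max_\pm|2\sigma'\pm1|\ge1$ for every $\sigma'$, so one output of each PURIFY gate lies in $\{0,1\}$. We have solved the instance.
\end{proof}

The two parts of Theorem \ref{ThSim} also give information on the whole solution set.

\begin{corollary}
Assume \eqref{range}.
\begin{enumerate}
\item[(i)] There is $\alpha>0$ such that, for infinitely many $N$, some load admits at least $2^{N^\alpha}$ solutions.
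\item[(ii)] Given $N$, $l$ and an affine function of $u$, it is NP-hard to distinguish whether this function is at least $\frac12$ at some solution or at most $-\frac12$ at all solutions.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Two neighboring sites that copy each other have two strict fixed points. Take $n$ such pairs and apply Theorem \ref{ThSim}(ii) with $\eta=\frac1{10}$.

(ii) Given a formula in conjunctive normal form, use one such pair for each variable. Represent its two literals by sites with inputs $2\sigma'-1$ and $-2\sigma'-1$, where $\sigma'$ is the value at one site of the pair. Evaluate the formula by OR gates $I=\sigma'+\sigma''+1$ and AND gates $I=\sigma'+\sigma''-1$, laid out as above.

A satisfying assignment yields a strict fixed point with output $1$. On the other hand, in every $\frac1{10}$-fixed point at least one literal of each variable equals $-1$. If the formula is unsatisfiable, all literals of some clause then equal $-1$, and so does the output. Take the component of $\sigma(u)$ at the output site as the affine function.
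\end{proof}

\section{Conclusion}

For $\F=0$, or with Tresca friction, the resolvent is nonexpansive. By \eqref{spec}, the forward-backward iteration then converges in polynomially many steps. Theorem \ref{ThPPAD} shows that an arbitrarily small Coulomb coefficient changes the nature of the problem, already for a homogeneous cuboid on a flat foundation. Unless all of PPAD is solvable in polynomial time, no method with steps of polynomial cost has an iteration bound that is polynomial in $N$ and $\log(\norm l/\epsilon)$ and valid for all loads. This applies to every globalization of the semismooth$^*$ Newton method, to successive Tresca approximations and to multilevel schemes.

The result concerns the worst case. Our loads oscillate on the scale of the mesh, and the size of the switches comes from compactness arguments. There is thus no conflict with the experiments in \cite{GMOV}, but a proof of the behavior observed there has to use properties of the load. Coefficients $\F\ge\F_0$ are not covered, because our a priori estimates rest on Lemma \ref{LemCoer}.

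\section{Appendix}

\begin{proof}[Proof of Lemma \ref{LemCoer}]
Fix $\theta\ne0$. Norms of fields are taken over the column $(0,1)^2\times(0,\infty)$. The one-dimensional mass and stiffness symbols are
\[
m_j=\tfrac13(2+\cos\theta_j)\in[\tfrac13,1],\qquad k_j=2-2\cos\theta_j=6(1-m_j).
\]
Put $\omega:=k_1/m_1+k_2/m_2$, so that $\omega\le\min\{24,3|\theta|^2\}$.

Let $H=E_\theta Y$, $Y(0)=1$, be the scalar discrete harmonic function, and let $\Lambda$ be the operator with symbol $\hat\Lambda:=\norm{\nabla H}^2$. Then $\hat\Lambda=m_1m_2E$, where $E$ is the minimum of $\omega\norm Y^2+\norm{Y'}^2$. Eliminating one element gives
\[
E=1+\frac\omega3-\frac{(1-\omega/6)^2}{1+\omega/3+E},\qquad\text{that is,}\qquad E^2=\omega+\frac{\omega^2}{12}.
\]
Differentiating the minimum with respect to $\omega$ yields $\norm Y^2=(1+\omega/6)/(2E)$, and hence $\norm{Y'}^2=\omega/(2E)$. It follows that
\begin{equation}\label{aux}
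\norm Y\norm{Y'}\le\sqrt{5/12}<\tfrac23,\qquad\norm{\partial_3H}^2\le\tfrac12\hat\Lambda,\qquad\hat\Lambda\le3m_1m_2|\theta| .
\end{equation}

The continuous symbol satisfies $S^0(\xi)\succeq2b|\xi|I$. Minimizing over $v_3$ and using $4b/(1+b)\ge1$ also gives $\bar v\cdot S^0(\xi)v\ge|\xi||v_{12}|^2$. The discrete minimum is not smaller than the continuous one with the same trace. The function $E_\theta$ has mean square $m_1m_2$ and contains only frequencies $\xi\in\theta+2\pi\Z^2$, for which $|\xi|\ge|\theta|$. Therefore
\begin{equation}\label{low}
\hat S(\theta)\succeq2b\,m_1m_2|\theta|I,\qquad\bar v\cdot\hat S(\theta)v\ge m_1m_2|\theta||v_{12}|^2\ge\tfrac13\hat\Lambda|v_{12}|^2 .
\end{equation}

(i) Let $U$ be the elastic minimizer with boundary value $E_\theta e_1$. Comparison with $He_1$ in \eqref{parts} gives
\[
\hat S_{11}=\norm{\nabla U}^2+\kappa\norm{\dv U}^2\le\norm{\nabla H}^2+\kappa\norm{\partial_1H}^2 .
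\]
Since $\norm{\nabla U}\ge\norm{\nabla H}$, we obtain $\hat S_{11}\ge\hat\Lambda$ and $\norm{\dv U}\le\norm{\partial_1H}$.

Now test \eqref{parts} with $He_3$. The component $U_3$ has zero trace, so $\nabla U_3$ is orthogonal to $\nabla H$. With $d:=\sqrt{k_1m_1}\ge|\sin\theta_1|$, \eqref{aux} gives
\[
|\hat S_{31}|\le m_2|\sin\theta_1|+\kappa\norm{\partial_1H}\norm{\partial_3H}\le(1+\tfrac23\kappa)\,m_2d .
\]
In particular, $\hat S_{31}(0,\theta_2)=0$. Further,
\[
\hat S_{11}\ge m_1m_2\sqrt{\frac{k_1}{m_1}\Big(1+\frac{k_2}{12m_2}\Big)}=d\sqrt{\frac{m_2(1+m_2)}2}\ge\frac56\,d\,\frac{1+m_2^2}2 .
\]
The last inequality compares a concave with a convex function of $m_2$, so it suffices to check it at $\frac13$ and $1$.

The multiplier $d$ depends only on $\theta_1$ and thus commutes with $s$. Hence
\[
|\skalp{S_{31}\varphi,s\varphi}|\le(1+\tfrac23\kappa)\norm{m_2d^{1/2}\varphi}\,\norm{d^{1/2}\varphi}\le\frac{6+4\kappa}5\skalp{S_{11}\varphi,\varphi}\le\F_0^{-1}\skalp{S_{11}\varphi,\varphi}.
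\]

(ii) The trilinear stiffness matrix of the Laplacian on a cube has zero row sums and nonpositive off-diagonal entries. Taking nodal moduli therefore does not increase the Dirichlet energy. For $\psi:=|v_{12}|$ this means $\skalp{\Lambda\psi,\psi}\le\skalp{\Lambda v_{12},v_{12}}$. The competitor $He_3$ and \eqref{aux} give $\hat S_{33}\le(1+\kappa/2)\hat\Lambda$. Together with \eqref{low},
\[
\skalp{S_{33}\psi,\psi}\le3(1+\kappa/2)\skalp{Sv,v}\le\F_0^{-2}\skalp{Sv,v},
\]
where the last step uses $\kappa\ge1$. The Cauchy--Schwarz inequality for $S$ completes the proof.
\end{proof}

\end{document}
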